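# A Short Proof of Convergence for Extended Distributional Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the theorem of Kanazawa and Yoshinaka (2023) that their distributional learner identifies every language in $\mathbf{EXREG}_r(k)$ from positive data and membership queries, with polynomial update time. The learner, the class, and the parameters are unchanged. One induction handles the syntax of nonterminals, the convergence argument has no case distinction, and the time bound uses no Boolean circuits. The proof also shows that the learner converges on no language outside the class.

**Keywords:** distributional learning; membership queries; context-free grammars; extended regular expressions; identification in the limit

## 1. Introduction

A distributional learner of the dual kind (Yoshinaka, 2011; Clark and Yoshinaka, 2016; Kanazawa and Yoshinaka, 2017, 2021) fixes the meaning of its nonterminals in advance. A nonterminal $B$ stands for a set $[\![B]\!]$ of strings, defined from the target language $L_*$ and decidable with membership queries. A production

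$$B_0 \to w_0\,B_1\,w_1 \ldots B_n\,w_n \tag{1}$$

is called *valid* if

$$[\![B_0]\!] \supseteq w_0\,[\![B_1]\!]\,w_1 \ldots [\![B_n]\!]\,w_n. \tag{2}$$

The learner assembles finitely many candidate productions from pieces of the positive examples. It outputs those for which the substrings of the examples reveal no violation of (2). It enlarges its stock of candidates only when its latest grammar misses an example, an event we call an *expansion*.

Kanazawa and Yoshinaka (2023) take as nonterminals extended regular expressions whose atoms may denote quotients of $L_*$. Their main result (their Theorems 6 and 7) is that the resulting learner has polynomial update time and converges on every language in a class $\mathbf{EXREG}_r(k)$. The limit grammar is correct, and the denotations of its nonterminals form a sound pre-fixed point. Theirs is the simplest proof of this result that we know, and our comparisons are with it. Kanazawa (2023) surveys this line of work, and Shoudai et al. (2026) prove a related theorem for graph languages.

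In this paper, we reprove the result (Theorems 5 and 7 below) with three simplifications.

- The original proof splits according to whether an expansion occurs after a certain stage, and shows in each case that the hypotheses cover $L_*$. We show first that expansions stop, and then read off the limit grammar. This removes the case split and the descending chain of hypotheses. Since only the first step uses the assumption on $L_*$, we also obtain a converse (Corollary 6).
- The original proof bounds the denotation of a nonterminal, removes its empty atoms, and then repairs the damage done to its syntactic form (their Lemmas 3 and 5 and footnote 6). We replace these steps by one induction, after which nothing needs repair (Lemma 3).
- The original evaluates nonterminals by compiling them into Boolean circuits. We use a few lines of dynamic programming (Lemma 2), and give a full proof of the time bound, which was only sketched.

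What we offer is a shorter route through known ideas. The principle that valid productions survive while invalid ones are eventually refuted is standard in distributional learning (Yoshinaka, 2011, 2015). Our use of pre-fixed points follows Kanazawa and Yoshinaka (2017). Replacing empty atoms by $\varnothing$ and renaming the nonterminals of a target grammar are devices of the original proof. The dynamic program is that of Hopcroft and Ullman (1979), reviewed by Bille et al. (2025), with oracle calls added at the atoms.

Section 4, which the main proof does not need, briefly reproves that this learner reaches beyond Boolean combinations of quotients.

## 2. Basic Definitions and Properties

### 2.1. Substrings and Contexts

Fix a finite alphabet $\Sigma$. For $K \subseteq \Sigma^*$, we write

$$\begin{aligned}
u\backslash K/v &= \{\, x \mid uxv \in K \,\},\\
\mathrm{Con}(K) &= \{\, (u,v) \mid u\backslash K/v \neq \varnothing \,\},\\
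\mathrm{Sub}(K) &= \{\, x \mid uxv \in K \text{ for some } u,v \,\},\\
\mathrm{Sub}^n(K) &= \{\, (w_1,\ldots,w_n) \mid \Sigma^* w_1 \Sigma^* \ldots w_n \Sigma^* \cap K \neq \varnothing \,\}.
\end{aligned}$$

The sets $u\backslash K/v$ are the *quotients* of $K$.

### 2.2. Sound Pre-fixed Points

Let $G = (N,\Sigma,P,S)$ be a context-free grammar. We write $L_G(B)$ for the set of terminal strings derivable from $B$, and $L(G)$ for $L_G(S)$. Given languages $(X_B)_{B\in N}$ and $\alpha \in (N\cup\Sigma)^*$, let $X_\alpha$ be the language obtained by substituting $X_B$ for each $B$ in $\alpha$. The tuple $(X_B)_{B\in N}$ is a *pre-fixed point* of $G$ if $X_\alpha \subseteq X_B$ for every production $B \to \alpha$. If in addition $X_S = L(G)$, it is a *sound pre-fixed point* (SPP).

**Lemma 1** *If $(X_B)_{B\in N}$ is a pre-fixed point of $G$ and $B \Rightarrow_G^* \alpha$, then $X_\alpha \subseteq X_B$. In particular, $L_G(B) \subseteq X_B$.*

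**Proof** Concatenation is monotone, so each step $\beta \Rightarrow_G \gamma$ gives $X_\gamma \subseteq X_\beta$. ■

## 3. Learning

Fix positive integers $r,k$ and a nonempty target language $L_* \subseteq \Sigma^*$. The learner has a membership oracle for $L_*$. It reads a *positive presentation*, that is, a sequence $t_1,t_2,\ldots$ whose set of terms is $L_*$, and outputs a grammar $G_i$ after each $t_i$. It *converges* to $G$ if $G_i = G$ for all large $i$.

### 3.1. Relativized Extended Regular Expressions

*Expressions* are formed from the atoms $\varnothing$, $\varepsilon$, $c$ (for $c\in\Sigma$), and the *query atoms* $(u,v)^\triangleleft$ (for $u,v\in\Sigma^*$) by union, intersection, complement, concatenation, and Kleene star. The *denotation* $[\![e]\!]$ of $e$ is given by

$$[\![(u,v)^\triangleleft]\!] = u\backslash L_*/v$$

and the usual meaning of the other symbols. The *size* of $e$ counts its occurrences of atoms and operations.

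**Lemma 2** *With the oracle, whether $x\in[\![e]\!]$ can be decided in time polynomial in $|x|$ and the written length of $e$.*

**Proof** Let $x = c_1\ldots c_l$. For each subexpression $f$ of $e$, from the atoms upward, compute the relation

$$R_f = \{\, (p,q) \mid 0\le p\le q\le l,\ c_{p+1}\ldots c_q \in [\![f]\!] \,\}.$$

For an atom, each pair is settled by inspection or by one query. Boolean operations act on these relations as on sets, with complement taken among the pairs $p\le q$. Concatenation is composition of relations, and star is reflexive transitive closure. Each step takes polynomial time, and $x\in[\![e]\!]$ if and only if $(0,l)\in R_e$. ■

The *guarded* expressions are defined inductively: they are the query atoms, the expressions $e_1\cap e_2$ with $e_1$ guarded and $e_2$ arbitrary, and the expressions $e_1\cup e_2$ with both parts guarded. We say that an expression is *over* $K$ if $(u,v)\in\mathrm{Con}(K)$ for each of its query atoms $(u,v)^\triangleleft$. Thus an expression is over $L_*$ exactly when none of its query atoms denotes the empty set.

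**Lemma 3** *Let $e$ be guarded and $[\![e]\!]\neq\varnothing$. Then $[\![e]\!]\subseteq\mathrm{Sub}(L_*)$, and $[\![e]\!] = [\![e']\!]$ for some guarded $e'$ over $L_*$ whose size is at most that of $e$.*

**Proof** We prove both claims together by induction on $e$.

- $e$ is a query atom. The inclusion holds by definition, and we take $e' = e$.
- $e = e_1\cap e_2$ with $e_1$ guarded. Since $\varnothing \neq [\![e]\!]\subseteq[\![e_1]\!]$, the induction hypothesis applies to $e_1$ and gives the inclusion. Take $e' = e_1'\cap f$, where $f$ is $e_2$ with each query atom of empty denotation replaced by $\varnothing$.
- $e = e_1\cup e_2$ with both parts guarded. If one part denotes the empty set, apply the induction hypothesis to the other. Otherwise apply it to both and take $e' = e_1'\cup e_2'$. ■

### 3.2. Algorithm

The language $L_*$ belongs to $\mathbf{EXREG}_r(k)$ if it has a grammar with at most $r$ nonterminal occurrences on each right-hand side and with an SPP of the form $([\![e_B]\!])_B$, where each $e_B$ is guarded and has size at most $k$.

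For $K\subseteq\Sigma^*$, let $N(K)$ be the set of guarded expressions over $K$ of size at most $k$. Let $C(K)$, the set of *candidates*, consist of the productions (1) with

$$0\le n\le r,\qquad B_0,\ldots,B_n\in N(K),\qquad (w_0,\ldots,w_n)\in\mathrm{Sub}^{n+1}(K).$$

Both sets grow with $K$ and are finite when $K$ is finite. Membership of a production in $C(K)$ is witnessed by finitely many strings of $K$: one for $(w_0,\ldots,w_n)$ and one for each query atom.

A *counterexample* to (1) is a tuple $(x_1,\ldots,x_n)$, empty if $n=0$, such that $x_j\in[\![B_j]\!]$ for $1 \le j \le n$ and $w_0x_1w_1\ldots x_nw_n\notin[\![B_0]\!]$. A production is valid exactly when it has no counterexample.

---

**Algorithm 1:** The learner of Kanazawa and Yoshinaka (2023).

Let $K_0 := \varnothing$, and let $G_0$ have the single nonterminal $(\varepsilon,\varepsilon)^\triangleleft$ and no productions. At stage $i = 1,2,\ldots$:

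1. Let $T_i := \{t_1,\ldots,t_i\}$.
2. If $T_i\not\subseteq L(G_{i-1})$, let $K_i := T_i$ (an *expansion*). Otherwise let $K_i := K_{i-1}$.
3. Let $P_i$ consist of the productions in $C(K_i)$ that have no counterexample with all entries in $\mathrm{Sub}(T_i)$.
4. Output $G_i := (N(K_i),\Sigma,P_i,(\varepsilon,\varepsilon)^\triangleleft)$.

---

This differs from the original only in notation. The variables used there are $E_i=\mathrm{Sub}(T_i)$, $J_i=\mathrm{Con}(K_i)$, and $H_i=\bigcup_{n=1}^{r+1}\mathrm{Sub}^n(K_i)$, and step 3 is their test of validity on $E_i$. Note that $T_1 = K_1\subseteq K_2\subseteq\cdots$.

**Lemma 4** *If $L_*\in\mathbf{EXREG}_r(k)$, then some finite set $F\subseteq C(L_*)$ of valid productions derives every string of $L_*$ from $(\varepsilon,\varepsilon)^\triangleleft$.*

**Proof** Take a grammar with start symbol $S$ and expressions $e_B$ as in the definition of the class. Keep only the nonterminals and productions that occur in derivations of terminal strings from $S$. Each remaining $B$ has $[\![e_B]\!]\neq\varnothing$ by Lemma 1, so Lemma 3 gives $e_B'\in N(L_*)$ with the same denotation. Since $[\![e_S]\!]=L_*$, we may choose $e_S'=(\varepsilon,\varepsilon)^\triangleleft$.

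Form $F$ by renaming each $B$ to $e_B'$ in the remaining productions. Renaming, injective or not, carries derivations to derivations. The productions in $F$ are valid because the denotations form a pre-fixed point. They lie in $C(L_*)$ because the strings $w_0,\ldots,w_n$ of a production occur, in order and without overlap, in any string whose derivation uses it. ■

**Theorem 5** *Let $L_*\in\mathbf{EXREG}_r(k)$. On every positive presentation of $L_*$, Algorithm 1 converges to a grammar $G$ with $L(G)=L_*$, and the denotations of the nonterminals of $G$ form an SPP of $G$.*

**Proof** Take $F$ from Lemma 4. Since $F$ is finite, $F\subseteq C(T_i)$ for all large $i$. An expansion at such a stage $i$ is the last one: for every $j\ge i$, the productions in $F$ are valid members of $C(K_j)$, so $F\subseteq P_j$ and $L_*\subseteq L(G_j)$. Hence there are only finitely many expansions.

It follows that $K_i$ is eventually a fixed finite set $K$. Choose a counterexample for each of the finitely many invalid productions in $C(K)$. Their entries lie in $\mathrm{Sub}(L_*)$ by Lemma 3, hence in $\mathrm{Sub}(T_i)$ for all large $i$. So the learner converges to the grammar $G$ with nonterminal set $N(K)$ whose productions are the valid members of $C(K)$. By validity, the denotations form a pre-fixed point of $G$. Finally,

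$$L_* = \bigcup_i T_i \;\subseteq\; L(G) \;\subseteq\; [\![(\varepsilon,\varepsilon)^\triangleleft]\!] = L_*,$$

where the first inclusion holds because expansions stop, and the second by Lemma 1. ■

**Corollary 6** *If Algorithm 1 converges on some positive presentation of $L_*$, then $L_*\in\mathbf{EXREG}_r(k)$.*

**Proof** If expansions stop, the second paragraph of the preceding proof applies, and the limit grammar witnesses membership with $e_B=B$. Otherwise every $t\in L_*$ is eventually in $K_i$, so $(t,\varepsilon)^\triangleleft$ is a nonterminal of the limit grammar. Then $L_*$ is finite, and the productions $S\to t$ for $t\in L_*$ witness membership with $e_S=(\varepsilon,\varepsilon)^\triangleleft$. ■

**Theorem 7** *For fixed $\Sigma$, $r$, and $k$, stage $i$ of Algorithm 1 takes time polynomial in the total length of the strings in $T_i$.*

**Proof** Let $m=\sum_{t\in T_i}(|t|+1)$, which is at most one more than twice the total length. Counting the ways to cut a string shows that $\mathrm{Sub}(T_i)$ and $\mathrm{Con}(T_i)$ have at most $m^2$ elements each, and $\mathrm{Sub}^{n}(T_i)$ at most $m^{2n}$. In prefix notation, a member of $N(T_i)$ is a sequence of at most $k$ symbols chosen from $O(m^2)$. So $N(T_i)$ and $C(T_i)$ have polynomially many members, each of written length $O(m)$, and can be listed in polynomial time. The same holds with $K_{i-1}$ or $K_i$ in place of $T_i$.

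In particular, $G_{i-1}$ has polynomial size. Whether $x\in L(G)$ is decidable in time polynomial in $|x|$ and the size of $G$ (Earley, 1970), so step 2 takes polynomial time. Step 3 examines at most $m^{2r}$ tuples per candidate. Each tuple needs at most $r+1$ applications of Lemma 2, to the strings $x_j$ and to $w_0x_1w_1\ldots x_nw_n$, all of length at most $(r+1)m$. ■

## 4. Separation

Let $\Sigma=\{a,b\}$, let $d(x)$ be the number of $a$'s in $x$ minus the number of $b$'s, and let $\overline{O_1}=\{\,x\mid d(x)\neq0\,\}$. Kanazawa and Yoshinaka (2021) proved that Boolean combinations of quotients do not suffice for this language. Kanazawa and Yoshinaka (2023) placed it in $\mathbf{EXREG}_2(13)$. We reprove both facts, the first by a routine pumping argument and the second with smaller expressions.

**Theorem 8** *The language $\overline{O_1}$ is in $\mathbf{EXREG}_2(7)$, but none of its grammars has an SPP consisting of Boolean combinations of its quotients.*

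**Proof** Let $G$ have the productions

$$S\to A\mid B,\qquad A\to ZaZ\mid ZaA,\qquad B\to ZbZ\mid ZbB,\qquad Z\to\varepsilon\mid aZbZ\mid bZaZ.$$

Define $X_S,X_A,X_B,X_Z$ by the conditions $d\neq0$, $d>0$, $d<0$, $d=0$, respectively. These sets form a pre-fixed point because $d$ is additive.

Conversely, each nonterminal derives all of its set, by induction on length. Cut a nonempty string of $X_Z$ after its shortest nonempty prefix with $d=0$. That prefix is $azb$ or $bza$ with $z\in X_Z$, and the rest is in $X_Z$. Cut a string of $X_A$ after its shortest prefix with $d=1$. That prefix is $za$ with $z\in X_Z$, and the rest is in $X_Z\cup X_A$. The case of $X_B$ is symmetric, and $X_S=X_A\cup X_B$.

So $L(G)=\overline{O_1}$ and the four sets form an SPP. With $s=(\varepsilon,\varepsilon)^\triangleleft$, they are denoted by the guarded expressions

$$s,\qquad s\cap(\overline{s}\cup a)^*,\qquad s\cap(\overline{s}\cup b)^*,\qquad (a,\varepsilon)^\triangleleft\cap\overline{s},$$

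each of size at most 7. For the second expression, note that the productions give $X_A\subseteq(X_Z\cup\{a\})^*$, and that $d\ge0$ on the latter set. The third is symmetric.

Now suppose that some grammar for $\overline{O_1}$ has an SPP $(X_Y)_Y$ consisting of Boolean combinations of quotients. In a smallest derivation tree for a long enough string $a^p$, some nonterminal $Y$ repeats along a path. This gives

$$S\Rightarrow^* uYv,\qquad Y\Rightarrow^* yYz,\qquad Y\Rightarrow^* w,$$

with $uywzv=a^p$ and $q=|yz|>0$.

Every quotient is defined by a condition $d\neq c$ with $c$ an integer, so $X_Y=d^{-1}(D)$ for a finite or cofinite $D\subseteq\mathbb{Z}$. By Lemma 1 and the surjectivity of $d$, the set $D$ is nonempty and closed under adding $q$. It is therefore infinite, hence cofinite. So it contains all sufficiently negative integers, and closure under adding $q$ forces $D=\mathbb{Z}$. Lemma 1 then gives $u\Sigma^*v\subseteq\overline{O_1}$, which is impossible since $d(ub^{|uv|}v)=0$. ■

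## 5. Discussion

The proof of Theorem 5 uses two facts about expressions, and neither can simply be dropped. One is Lemma 4, which the theorem itself implies: take for $F$ the productions of the limit grammar. The other is the inclusion $[\![e]\!]\subseteq\mathrm{Sub}(L_*)$. To see its role, suppose that unguarded nonterminals were allowed, and take $L_*=\{a\}$, $r=2$, and $k=3$. Let $S=(\varepsilon,\varepsilon)^\triangleleft$ and let $B$ be the expression $aa$. Then $B\to SS$ is valid and $S\to B$ is never refuted, so every hypothesis generates $aa$.

Lemma 3 does nothing to the unguarded parts of an expression except substitute $\varnothing$ for atoms. Theorem 5 and Corollary 6 therefore hold, with the same proofs, for the class and learner defined by any finite repertoire of operations that includes $\varnothing$, $\cup$, and $\cap$. The choice of further operations matters only for evaluating nonterminals. This covers the star-free variant, although it does not settle the question of Kanazawa and Yoshinaka (2023) whether that variant gives a smaller class.
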